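# Sharp Thresholds for Iterated Eigenvalue-Ratio Estimation in Tensor Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barigozzi, He, Li and Trapani (2023) estimate the ranks of a factor model for tensors of order $K$ by iterating an eigenvalue ratio, with or without Huber weights. The denominator of the ratio contains a ridge term. We ask how small this ridge can be when the factors are strong and the errors are independent and non-degenerate, with $\alpha>2$ bounded moments. We give a sufficient condition that holds at all relative rates of divergence. For a fixed Huber threshold it is also necessary when the series is long or the dimensions are comparable. If the sample size and all dimensions are comparable, the ridge can be dropped for all such errors if and only if $\alpha>4(K+1)/(K+2)$. In the same regime, for i.i.d. Student $t_\nu$ errors, $K\ge2$ and a Huber threshold no smaller than the error standard deviation, the critical value is $\nu=4K/(K+1)$. Below it, with probability tending to one, every sweep without a ridge overestimates a rank. The ridge proposed for heavy tails fails in the same way when $2<\nu<8(K+1)/(3K+5)$. Finally, for sufficiently unbalanced Gaussian matrix data, the iteration without a ridge can fail to converge at all.

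**Keywords:** Tensor data; Number of factors; Eigenvalue ratio; Heavy tails; Huber loss.

## 1. Introduction

This paper concerns the estimation of the ranks $r_1,\dots,r_K$ in the model
$$\mathcal X_t=\mathcal F_t\times_{k=1}^K A_k+\mathcal E_t=\mathcal S_t+\mathcal E_t,\qquad 1\le t\le T. \tag{1.1}$$
The observation $\mathcal X_t$ and the error $\mathcal E_t$ have size $p_1\times\dots\times p_K$. The core $\mathcal F_t$ has size $r_1\times\dots\times r_K$, and $A_k$ is a $p_k\times r_k$ loading matrix.

A standard way to count factors is to maximise the ratio of consecutive eigenvalues of a second-moment matrix (Lam and Yao, 2012; Ahn and Horenstein, 2013). A ridge is often added to the denominator to guard against small eigenvalues (Xia, Xu and Zhu, 2015). For matrices and tensors, one first projects the data on the estimated loading spaces of the other modes, and then iterates (Yu et al., 2022; Han, Chen and Zhang, 2022). Barigozzi, He, Li and Trapani (2023), henceforth BHLT, add two features: Huber weights, and two spare eigenvectors per mode as a protection against underestimation. More recently, Barigozzi, Cho and Maeng (2026) estimate the number of factors under slightly more than two moments by truncating the data. Cen, Yan and Cho (2026) need no moments in elliptical vector models.

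These works give sufficient conditions, and we know of no necessary condition for the iterated ratio. The question has a practical side: BHLT state their theory with a positive ridge, find their simulations insensitive to it, and report results with the ridge set to zero.

### 1.1. Contributions and paper organization

We make three contributions.

1. We identify the ridge that the BHLT algorithms need. Up to a floor supplied by the noise itself, it must dominate the *square* of the worst-case noise eigenvalue. For long series or comparable dimensions this condition is necessary, with or without Huber weights.
2. We find the critical degrees of freedom for Student errors. It follows that the ridge BHLT propose for heavy tails is too small for their robust algorithm.
3. We find the degree of imbalance between the dimensions at which Gaussian errors make the iteration oscillate forever.

The last two results have a common cause. The spare eigenvectors fit the largest features of the noise. Projection keeps those features and removes the rest, which opens an artificial gap in the spectrum at the current working dimension. Huber weights do not prevent this, because an outlier that has been fitted leaves no residual.

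It is known that the largest entries govern the top eigenvalues of heavy-tailed matrices (Soshnikov, 2004; Auffinger, Ben Arous and Péché, 2009) and the norm of heavy-tailed tensors (Auddy and Yuan, 2022). We use that idea, and follow its consequences along the whole path of the algorithm.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 concludes. Lemmas and proofs are in Appendices A and B.

### 1.2. Notation

Let $p=p_1\cdots p_K$ and $p_{-k}=p/p_k$, and define
$$N=Tp,\qquad D=\max\{T,p_1,\dots,p_K\},\qquad L=\frac ND,\qquad b_k=\frac{T+p_k}{N}.$$
Thus $L=\min\{p,Tp_{-1},\dots,Tp_{-K}\}$, as in BHLT. The mode-$k$ unfolding is $\mathrm{mat}_k$, and $X_{k,t}=\mathrm{mat}_k(\mathcal X_t)$; likewise $S_{k,t}$, $E_{k,t}$ and $F_{k,t}$. We write $\lambda_j$ and $\sigma_j$ for the $j$-th largest eigenvalue and singular value, and $\|\cdot\|$ for the spectral norm.

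Limits are taken as $\min\{T,p_1,\dots,p_K\}\to\infty$, and "w.h.p." means with probability tending to one. We write $x\lesssim y$ for $x=O_P(y)$, and $x\asymp y$ if also $y\lesssim x$. Positive constants $c,C$ may change between occurrences.

## 2. Methodology

Fix nonrandom ridges $\rho_k\ge0$, a cap $r_{\max}$ and a Huber threshold $\tau\in(0,\infty]$. In terms of orthogonal projectors, the BHLT procedure is as follows.

**Algorithm.** For each $k$, let $P_k$ project on the $r_{\max}$ leading eigenvectors of $\sum_tX_{k,t}X_{k,t}^\top$. In sweep $s=1,2,\dots$, update the modes $k=1,\dots,K$ in turn.

1. Using the current projectors, compute
$$w_t=\min\Big\{1,\frac{\tau\sqrt p}{\|\mathcal X_t-\mathcal X_t\times_{l=1}^KP_l\|_F}\Big\},\qquad M_k=\frac1N\sum_{t=1}^Tw_tX_{k,t}\big(\otimes_{l\ne k}P_l\big)X_{k,t}^\top .$$
2. Set
$$\hat r_k^{(s)}=\operatorname*{argmax}_{1\le j\le r_{\max}}\frac{\lambda_j(M_k)}{\lambda_{j+1}(M_k)+\rho_k}.$$
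3. Replace $P_k$ by the projector on the $\hat r_k^{(s)}+2$ leading eigenvectors of $M_k$.

Ties are broken arbitrarily, and $0/0=1$. With $\tau=\infty$ this is iPE-ER, Algorithm 3 of BHLT. With $\tau<\infty$ it is RTFA-ER, their Algorithm 4, whose weights carry an extra factor $1/2$ that only rescales the ridge. The *median rule* takes $\tau\sqrt p$ to be the median of the initial residual norms.

BHLT use a ridge of order at least $L^{-1/2}$ for iPE-ER. For RTFA-ER with fewer than four moments they use
$$\rho_k=c\,\big(\min_lp_{-l}\big)^{-1/2}. \tag{2.1}$$

We call the algorithm *consistent* if w.h.p. $\hat r_k^{(s)}=r_k$ for all $k$ and all $s\ge2$.

## 3. Assumptions and thresholds

### 3.1. Assumptions

**Assumption 1.** (i) $K$, $r_1,\dots,r_K\ge1$ and $r_{\max}\ge\max_kr_k+2$ are fixed. (ii) The loadings and factors are nonrandom, with $A_k^\top A_k=p_kI$, $\|\mathcal F_t\|_F\le C$ and $\lambda_{r_k}(T^{-1}\sum_tF_{k,t}F_{k,t}^\top)\ge c$. (iii) $\rho_k\to0$ for all $k$.

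**Assumption 2.** The entries $e$ of $\mathcal E_1,\dots,\mathcal E_T$ are independent, with $\mathbb Ee=0$, $\mathbb Ee^2\ge c$ and $\mathbb E|e|^\alpha\le C$ for a given $\alpha>2$. Their laws may depend on the position and on the dimensions.

Strong factors and independent errors are also the setting of BHLT. The lower bound on the variances is an addition. We use it only for the floor $b_k$ and for the median rule.

### 3.2. The size of the ridge

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $\tau\in(0,\infty]$ be fixed or given by the median rule. The algorithm is consistent if*
$$L^{-2}+N^{4/\alpha-2}=o(\rho_k+b_k)\quad\text{for all }k. \tag{3.1}$$

With four moments, any vanishing ridge much larger than $L^{-2}$ therefore suffices. The choice $\rho_k=1/L+1/\log N$ satisfies (3.1) for every $\alpha>2$ and at all relative rates.

The next result shows that the term $N^{4/\alpha-2}$ cannot be reduced.

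**Theorem 3.2.** *Let Assumption 1 hold, and fix $\alpha>2$ and $\tau\in(0,\infty]$. Suppose that $\rho_k+1/L=O(N^{4/\alpha-2})$ for some $k$. Then there are i.i.d. symmetric errors satisfying Assumption 2, with a law depending on $N$, such that*
$$\liminf\ \mathbb P\big(\hat r_k^{(s)}>r_k\text{ for all }s\ge1\big)\ge\exp(-1).$$

**Corollary 3.1.** *Let Assumption 1 hold, fix $\alpha>2$ and $\tau\in(0,\infty]$, and suppose that $1/L=O(\rho_k+b_k)$ for all $k$. Then the algorithm is consistent for all errors satisfying Assumption 2 if and only if (3.1) holds. In particular, if $T\asymp p_1\asymp\dots\asymp p_K$ and all ridges are zero, this happens if and only if*
$$\alpha>\frac{4(K+1)}{K+2}.$$

The side condition holds for every ridge if $\max_lp_l=O(T)$, or if $p_1,\dots,p_K$ are comparable. The threshold equals $3$ for matrices and $16/5$ for tensors of order three.

### 3.3. Student errors

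The errors in Theorem 3.2 contain one isolated outlier. The largest entries of a Student sample are of comparable size, so they produce no diverging ratio by themselves. Projection creates one.

**Theorem 3.3.** *Let Assumption 1 hold with $K\ge2$ and $T\asymp p_1\asymp\dots\asymp p_K$. Let the errors be i.i.d. Student $t_\nu$ with $\nu>2$ and variance $\sigma^2$. Let $\tau\in[\sigma,\infty]$ be fixed, or use the median rule.*

*(a) If $\nu>4K/(K+1)$, the algorithm is consistent, even with zero ridges.*

*(b) If $\nu<4K/(K+1)$ and $\rho_K=o(N^{4/\nu-2})$, then w.h.p. every sweep $s\ge1$ overestimates at least one rank.*

In case (b), no stopping rule returns the true ranks.

**Corollary 3.2.** *In the setting of Theorem 3.3, use the ridge (2.1) with any $c>0$. If $2<\nu<8(K+1)/(3K+5)$, then w.h.p. every sweep overestimates at least one rank.*

These errors satisfy the distributional hypotheses of the consistency theorem for RTFA-ER in Section 3.3 of BHLT. That theorem therefore cannot hold as a statement about the output of their Algorithm 4. Their proof works with an over-dimensioned loss minimiser and treats its parameters as bounded. The algorithm imposes no such bound, and we make no claim about the constrained minimiser.

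### 3.4. Gaussian errors

The term $L^{-2}$ in (3.1) is also needed, and it is unrelated to the tails.

**Theorem 3.4.** *Let Assumption 1 hold with $K=2$, i.i.d. $N(0,\sigma^2)$ errors and fixed $\tau\in(\sigma,\infty]$. Suppose that $p_2=o(T)$, $T^2p_2=o(p_1)$ and $\rho_2=o(L^{-2})$. Then w.h.p. $\hat r_2^{(1)}=r_{\max}$ and, for all $s\ge1$,*
$$\hat r_2^{(s+1)}\ge\hat r_2^{(s)}+2\quad\text{if }\hat r_2^{(s)}\le r_{\max}-2,\qquad\qquad \hat r_2^{(s+1)}=r_2\quad\text{otherwise.}$$

The estimate climbs towards the cap, drops to the true value, and climbs again. No two consecutive sweeps agree. If instead $p_2=o(T)$ and $p_1=o(T^2p_2)$, Theorem 3.1 gives consistency without a ridge. So the boundary $p_1\asymp T^2p_2$ is sharp.

## 4. Conclusion

The ridge in the iterated eigenvalue ratio can be far smaller than proposed when four moments exist. It must be larger than (2.1) when the dimensions are comparable and barely two moments exist. Huber weights move none of the thresholds found here.

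Our results are asymptotic and concern independent errors, so they do not conflict with the simulations of BHLT, which use moderate dimensions and dependent errors. We leave open the boundary case $\nu=4K/(K+1)$, and the necessity of (3.1) for unbalanced shapes not covered by Theorems 3.2 and 3.4.

## Appendix A. Preliminary lemmas

Stack the data as $\mathcal X=\mathcal S+\mathcal E$, with time as mode $0$. Let $U_k=A_k/\sqrt{p_k}$ and $\Pi_k=U_kU_k^\top$. For a subspace or matrix $V$, let $\Pi_V$ project on $V$ or on its column space. The injective norm $\|\mathcal G\|_{\rm inj}$ is the supremum of $\langle\mathcal G,u\rangle$ over tensor products $u$ of unit vectors.

At an update of mode $k$, write
$$Y(\mathcal G)=\big[\sqrt{w_t}\,G_{k,t}(\otimes_{l\ne k}P_l)\big]_{t\le T},$$
with the blocks placed side by side. Then $NM_k=Y(\mathcal X)Y(\mathcal X)^\top$. Splitting each $P_l$ into rank-one terms gives
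$$\|Y(\mathcal G)\|\le C\|\mathcal G\|_{\rm inj}. \tag{A.1}$$
If the $P_l$ are replaced by other matrices of bounded rank, the bound is multiplied by their norms.

All $O_P$ and $o_P$ bounds on updates are uniform over the updates, because they depend on finitely many random quantities that the iteration does not change.

We use three known tools.

*Bounded entries* (Boedihardjo, 2024, Corollary 1.6). Let $\mathcal G$ have fixed order, largest side $d$, and independent centred entries with bounded variances and absolute values at most $\theta$. Then
$$\mathbb E\|\mathcal G\|_{\rm inj}\le C(\sqrt d+\theta\log^2d). \tag{A.2}$$

*Sub-Gaussian entries.* Let $\mathcal G_1,\dots,\mathcal G_m$ have fixed order and largest side $d\to\infty$. Let their entries be i.i.d., equal to $\sigma$ times a fixed standardised sub-Gaussian variable. For a given unit vector $\gamma$, w.h.p.
$$\Big\|\sum_t\gamma_t\mathcal G_t\Big\|_{\rm inj}\le C\sigma\sqrt d,\qquad \Big|\sum_t\langle\mathcal G_t,x\rangle\langle\mathcal G_t,y\rangle-\sigma^2m\langle x,y\rangle\Big|\le C\sigma^2(\sqrt{md}+d) \tag{A.3}$$
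for all unit product vectors $x,y$. Both forms are multilinear, so this follows from the Hoeffding and Bernstein inequalities on a product of nets of size $\exp(Cd)$.

*Perturbation.* Let $Z$ have rank $q$, and let $P$ project on at least $q$ leading left singular vectors of $Z+R$. Let $H\succeq0$ have rank $q$, and let $P'$ project on at least $q$ leading eigenvectors of the symmetric matrix $H+\Psi$. Weyl's inequality gives
$$\|(I-P)Z\|\le2\|R\|,\qquad\|(I-P')H\|\le2\|\Psi\|. \tag{A.4}$$

The first lemma is a bound of the type studied by Auddy and Yuan (2022), in the form we need.

**Lemma A.1.** *Let $\mathcal G$ have fixed order, $m$ entries and largest side $d$. If the entries are independent and centred with bounded $\alpha$-th moments, $\alpha>2$, then $\|\mathcal G\|_{\rm inj}\lesssim\sqrt d+m^{1/\alpha}$.*

*Proof.* Let $\theta=m^{1/\alpha-\eta}$ with $\eta>0$ small. Write $\mathcal G=\mathcal G'+\mathcal G''$, where $\mathcal G''$ keeps the entries larger than $\theta$ in absolute value. Bound (A.2) handles $\mathcal G'-\mathbb E\mathcal G'$. Also $\|\mathbb E\mathcal G'\|_F\le C\sqrt m\,\theta^{1-\alpha}=o(m^{1/\alpha})$.

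Put $\gamma=1/2-1/\alpha$. If $d\ge m^{1-\gamma}$, then $\mathbb E\|\mathcal G''\|_F^2\le Cm\theta^{2-\alpha}\le Cd$ for small $\eta$.

Otherwise, unfold $\mathcal G''$ along its longest mode. Both sides of this matrix are at least $m^c$, so the expected number of pairs of nonzero entries sharing a row or column is $O(m^{2\alpha\eta-c})=o(1)$. Its spectral norm is therefore w.h.p. its largest absolute entry, which is $O_P(m^{1/\alpha})$. This norm dominates $\|\mathcal G''\|_{\rm inj}$. ∎

Contracting some modes with nonrandom unit vectors preserves the hypotheses of Lemma A.1, by Rosenthal's inequality.

**Lemma A.2.** *Let Assumptions 1 and 2 hold, let $\tau$ be fixed or given by the median rule, and put $\beta=\sqrt D+N^{1/\alpha}$. The initial projectors satisfy $\|(I-P_k)U_k\|=o_P(1)$. W.h.p., at every update,*
$$c\sqrt N\le\sigma_{r_k}(Y(\mathcal S))\le\|Y(\mathcal S)\|\le C\sqrt N,\qquad \hat r_k\ge r_k,$$
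*and the new projector satisfies $\|(I-P_k)U_k\|\lesssim\beta/\sqrt N$. If all errors have variance $\sigma^2$, the median rule gives $\tau=\sigma+o_P(1)$.*

*Proof.* Lemma A.1 gives $\|\mathcal E\|_{\rm inj}\lesssim\beta=o(\sqrt N)$ and $\|\mathrm{mat}_k(\mathcal E)\|=o_P(\sqrt N)$. The claim on the initial projectors follows from (A.4).

It follows that $\max_t\|\mathcal S_t-\mathcal S_t\times_lP_l\|_F=o_P(\sqrt p)$. Moreover $\sum_t\|\mathcal E_t\times_lP_l\|_F^2\le C\|\mathcal E\|_{\rm inj}^2=o_P(N)$. By the weak law of large numbers, all but $o_P(T)$ of the initial residual norms are within $o(\sqrt p)$ of $(\mathbb E\|\mathcal E_t\|_F^2)^{1/2}$. So the median rule gives $\tau\ge c$ w.h.p., and the last claim holds.

Call $t$ *regular* if $\|\mathcal E_t\|_F^2\le Cp$, where $C$ is twice an upper bound for the variances. Each $t$ is regular with probability $1-o(1)$, uniformly in $t$. At regular times $w_t\ge c$, because the residual norm is at most $\|\mathcal X_t\|_F$.

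Suppose that $\|(I-P_l)U_l\|\le1/2$ for all $l$. Then
$$Y(\mathcal S)Y(\mathcal S)^\top=p\,U_k\Big(\sum_tw_tF_{k,t}\big(\otimes_{l\ne k}U_l^\top P_lU_l\big)F_{k,t}^\top\Big)U_k^\top$$
lies between $cN\Pi_k$ and $CN\Pi_k$. By (A.1), the ratios at $j<r_k$ are bounded and the ratio at $r_k$ diverges. Thus $\hat r_k\ge r_k$, and (A.4) gives the bound on the new projector. This continues the induction. ∎

**Lemma A.3.** *Let $\mathcal J$ have $g\le2$ nonzero entries $\xi_a=o(\sqrt N)$, at positions $(t_a,i_{1a},\dots,i_{Ka})$ that differ in every coordinate. Let $\mathbf e_{la}$ be the $i_{la}$-th coordinate vector, and let $V_l$ be the span of $U_l$ and the $\mathbf e_{la}$. Suppose that, at an update of mode $k$, $\sigma_{r_k}(Y(\mathcal S))\ge c\sqrt N$ and*
$$\|\Pi_l\mathbf e_{la}\|+\|(I-P_l)\mathbf e_{la}\|+(1-w_{t_a})=o(1)\quad\text{for all }l,a.$$
*Then $Y(\mathcal S+\mathcal J)$ has column space $V_k$, and $\sigma_{r_k+g}(Y(\mathcal S+\mathcal J))\ge(1-o(1))\min_a|\xi_a|$. The same holds with all $P_l=I$ and all $w_t=1$.*

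*Proof.* The column space is contained in $V_k$. Take a unit vector $x\in V_k$. At the times $t_a$, use $\|y+z\|^2\ge(1-T^{-1/2})\|z\|^2-\sqrt T\|y\|^2$ together with $\|x^\top S_{k,t}\|^2\le Cp\|\Pi_kx\|^2$. This gives
$$\|x^\top Y(\mathcal S+\mathcal J)\|^2\ge(cN-Cp\sqrt T)\|\Pi_kx\|^2+(1-o(1))\sum_a\xi_a^2\langle x,\mathbf e_{ka}\rangle^2.$$
The first coefficient eventually exceeds every $\xi_a^2$. The columns of $U_k$ and the $\mathbf e_{ka}$ are asymptotically orthonormal, so $\|\Pi_kx\|^2+\sum_a\langle x,\mathbf e_{ka}\rangle^2=1+o(1)$. ∎

For a uniformly distributed position, $\mathbb E\|\Pi_l\mathbf e_{la}\|^2=r_l/p_l$.

## Appendix B. Proofs

### Proof of Theorem 3.1

Consider an update of mode $k$ at which every other projector has been updated at least once. Let $u=\otimes_{l\ne k}u_l$, where $u_l$ is the first column of $U_l$. The $p_k\times T$ matrix $Z=[E_{k,t}u]_t$ has independent centred entries, with variances at least $c$ and bounded $\alpha$-th moments. Put $W=\mathrm{diag}(w_t)$ and $J=2r_{\max}+1$.

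We first show that $\sigma_J(ZW^{1/2})^2\ge c(T+p_k)$ w.h.p.

- If $p_k\ge T$, keep the first $J$ columns. These times are regular w.h.p. The Gram matrix of the columns is a diagonal matrix with entries at least $cp_k$, plus $o_P(p_k)$.
- If $T>p_k$, argue in the same way with the first $J$ rows. By Hölder's inequality, irregular times contribute $o_P(T)$ to their Gram matrix.

By Lemma A.2, $\otimes_{l\ne k}P_lu_l-u$ is a sum of $K-1$ product vectors of norm $O_P(\beta/\sqrt N)$. Multiplying each block of $Y(\mathcal E)$ by $u$ therefore gives $ZW^{1/2}+O_P(\beta^2/\sqrt N)$. Since $Y(\mathcal S)$ has rank $r_k$,
$$\lambda_{r_{\max}+1}(M_k)^{1/2}\ge N^{-1/2}\sigma_J(Y(\mathcal E))\ge c\sqrt{b_k}-O_P(\omega),\qquad\omega=\beta^2/N.$$

Condition (3.1) says that $\omega^2=o(\rho_k+b_k)$. Hence $\lambda_{r_{\max}+1}(M_k)+\rho_k\ge c(b_k+\rho_k)$ w.h.p. Also $\lambda_{r_k+1}(M_k)\lesssim\omega$ by (A.1).

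The ratios at $j>r_k$ are thus $O_P(\omega/(\rho_k+b_k))$, while the ratio at $r_k$ is $\gtrsim1/(\omega+\rho_k)$. The latter dominates, because $\omega(\omega+\rho_k)=o(\rho_k+b_k)$. Lemma A.2 excludes $j<r_k$. ∎

### Proof of Theorem 3.2

Let each error be $\sigma\varsigma+h\zeta$, where $h=\kappa N^{1/\alpha}$ and $\varsigma$ is a random sign. The independent variable $\zeta$ equals $\pm1$ with probability $1/(2N)$ each, and is zero otherwise. Assumption 2 holds. We choose $\sigma\le1$ and $\kappa$ below, and the constants $c,C$ do not depend on them.

With probability tending to $\exp(-1)$, exactly one $\zeta$ is nonzero. Condition on this event, and on the sign and the uniform position of that entry. Then $\mathcal E=\mathcal J+\mathcal G$, where $\mathcal J$ has one entry $\pm h$ and $\mathcal G$ has i.i.d. entries $\pm\sigma$. The hypothesis gives
$$h^4\ge c\kappa^4N(D+N\rho_k). \tag{B.1}$$
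In particular $D+\sqrt N=o(h^2)$ and $\sqrt N/h=o(\sqrt p)$.

Let $d=\max_lp_l$. We show by induction that w.h.p. all weights equal one and all projectors satisfy
$$\|(I-P_l)\Pi_{V_l}\|\le\delta:=C\sigma\sqrt d/h+C(\sqrt N+d)/h^2. \tag{B.2}$$
Note that $\delta\to0$ and $h\delta\le C\sigma\sqrt p+o(\sqrt p)$.

If the current projectors satisfy (B.2), every residual norm is at most
$$\sigma\sqrt p+K\delta(\|\mathcal S_t\|_F+h)\le C\sigma\sqrt p+o(\sqrt p).$$
Choose $\sigma$ with $C\sigma<\tau$. Then all weights equal one.

Now consider an update of mode $l$, or its initialisation, for which the other projectors are read as $I$. Write $Z=Y(\mathcal S+\mathcal J)$ and $R=Y(\mathcal G)$, and let $\Gamma$ project on the row space of $Z$. Lemma A.3 gives $\sigma_{r_l+1}(Z)\ge h/2$. For a suitable scalar $v$,
$$\|R\Gamma\|\le C\sigma\sqrt d,\qquad\|RR^\top-vI\|\le C(\sqrt N+d). \tag{B.3}$$

At initialisation, $\Gamma$ is nonrandom of bounded rank, and (B.3) is (A.3) applied to the columns of $R$. At an update, the row space of $Z$ lies in $\mathcal T\otimes\mathrm{range}(\otimes_{j\ne l}P_j)$. Here $\mathcal T\subset\mathbb R^T$ is spanned by the time paths of the entries of $\mathcal F_t$ and by the coordinate vector of the outlying time. This space is nonrandom and of bounded dimension, so (B.3) follows from (A.3) applied to $\mathcal G_1,\dots,\mathcal G_T$.

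It follows that $(Z+R)(Z+R)^\top=H+vI+\Psi$, where
$$H=(Z+R\Gamma)(Z+R\Gamma)^\top,\qquad\|\Psi\|\le C(\sqrt N+d).$$
The matrix $H$ has rank $r_l+1$, and its nonzero eigenvalues are at least $h^2/9$. Also $\|(I-\Pi_H)\Pi_{V_l}\|\le2\|R\Gamma\|/h$. The new projector has rank at least $r_l+2$ by Lemma A.2, so (A.4) gives (B.2). This completes the induction.

At every update of mode $k$ we now have $\lambda_{r_k}(M_k)\le C$ and $\lambda_{r_k+1}(M_k)\ge h^2/(9N)$. By (A.1) and (A.3), $\lambda_{r_k+2}(M_k)\le CD/N$. The ratio at $r_k$ is at most $CN/h^2$, and the ratio at $r_k+1$ is at least $ch^2/(D+N\rho_k)$. By (B.1), the second is larger when $\kappa$ is large. Together with Lemma A.2, this gives $\hat r_k>r_k$. ∎

### Proof of Corollary 3.1

Sufficiency is Theorem 3.1. The side condition gives $L^{-2}=o(\rho_k+b_k)$. So if (3.1) fails, then $\rho_k+1/L=O(N^{4/\alpha-2})$ for some $k$ along a subsequence, and Theorem 3.2 applies there.

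If all dimensions are of order $n$ and $\rho_k=0$, condition (3.1) reads $(K+1)(4/\alpha-2)<-K$. ∎

### Proof of Theorem 3.3

Theorem 3.1 covers $\nu>4(K+1)/(K+2)$, so assume $\nu\le4(K+1)/(K+2)$. Put $n=T$, $h=N^{1/\nu}$ and $\mu=\min\{1,\sqrt p/h\}$. Then
$$h^2\gtrsim\sqrt{Nn},\qquad h\gtrsim n,\qquad h=o(\sqrt N).$$
Fix $\alpha\in(2,\nu)$ close to $\nu$, and put $\delta=n^{K/\alpha}/h$. Then $\delta=o(\mu)$ and $n^{-1/2}=o(\mu)$.

**Step 1: the largest entries.** Order the errors so that $|\xi_1|>|\xi_2|>\cdots$. By the Poisson limit for extremes, $(|\xi_1|,|\xi_2|,|\xi_3|)/h$ converges in law to a vector with distinct positive coordinates. So $|\xi_1|$, $|\xi_2|$ and $|\xi_2|-|\xi_3|$ are all $\asymp h$. Let $\mathcal J$ hold $\xi_1$ and $\xi_2$, let $\mathcal R=\mathcal E-\mathcal J$, and use the notation of Lemma A.3.

Let $\theta=hN^{-\eta}$ with $\eta>0$ small. There are $O_P(N^{\nu\eta})$ entries above $\theta$ in absolute value, and w.h.p. no two of them share an index in any mode. Their contribution to $Y(\mathcal R)$ therefore has orthogonal rows. The remaining entries have injective norm $o_P(h)$ by (A.2). Hence, at every update,
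$$\|Y(\mathcal R)\|\le|\xi_3|+o_P(h). \tag{B.4}$$

Given $\mathcal J$, the other errors are i.i.d. and symmetric, and their absolute values are stochastically smaller than $|t_\nu|$. Contract $\mathcal R$ in all but $j$ modes with unit vectors that depend only on $\mathcal J$. By Lemma A.1, the result has injective norm
$$O_P(\sqrt n+n^{j/\alpha}), \tag{B.5}$$
which is $O_P(n^{j/\alpha})$ for $j\ge2$.

**Step 2: initialisation.** We show that the initial projectors satisfy
$$\|(I-P_k)\mathbf e_{ka}\|=o_P(\mu),\qquad a=1,2. \tag{B.6}$$

Let $E=\mathrm{mat}_k(\mathcal E)$, and let $O$ be the off-diagonal part of $EE^\top$. Split the errors at a constant level $B$. The bounded part contributes $O_P(\sqrt N)$ to $\|O\|$, by (A.3). The rest has expected squared Frobenius norm at most $CNn\,\mathbb E[e^2\mathbf 1(|e|>B)]$. As $B$ is arbitrary, $\|O\|=o_P(\sqrt{Nn})$. This is $o_P(h^2\mu)$, since $\sqrt{Nn}\lesssim h^2$ and $\sqrt{Nn}\asymp n\sqrt p\lesssim h\sqrt p$.

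Write the diagonal of $EE^\top$ as $vI+\Delta'+\Delta''$. Here $\Delta''$ holds the squares of the entries above $\theta$, and $v=(N/p_k)\mathbb E[e^2\mathbf 1(|e|\le\theta)]$. Then
$$\mathbb E\|\Delta'\|_F^2\le CN\theta^{4-\nu}=o(h^4).$$
By Markov's inequality given $\mathcal J$, the $i_{ka}$-th diagonal entry of $\Delta'$ is also $O_P(p)$. Being both $o_P(h^2)$ and $O_P(p)$, it is $o_P(h\sqrt p)$, and hence $o_P(h^2\mu)$.

Let $S=\mathrm{mat}_k(\mathcal S)$, and let $\Gamma$ project on its row space, so that $\|E\Gamma\|\lesssim\sqrt n$. Then $(S+E)(S+E)^\top=H+vI+\Psi$, with
$$H=(S+E\Gamma)(S+E\Gamma)^\top,\qquad\Psi=\Delta''+\Delta'+O-E\Gamma E^\top.$$
The bounds above give $\|\Psi-\Delta''\|=o_P(h^2)$ and $\|\Psi\mathbf e_{ka}-\xi_a^2\mathbf e_{ka}\|=o_P(h^2\mu)$.

The matrix $H$ has rank $r_k$, and $\|\Pi_H-\Pi_k\|\lesssim\sqrt{n/N}$. So $\|\Pi_H\mathbf e_{ka}\|\lesssim n^{-1/2}$. The vector $x=(I-\Pi_H)\mathbf e_{ka}$ therefore satisfies
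$$\|(H+\Psi)x-\xi_a^2x\|=o_P(h^2\mu).$$
The discarded eigenvalues of $H+\Psi$ are at most $\lambda_3(\Psi)\le\xi_3^2+o_P(h^2)$. Since $\xi_a^2-\xi_3^2\gtrsim h^2$, we obtain $\|(I-P_k)x\|=o_P(\mu)$, and (B.6) follows.

**Step 3: the outliers stay in the fit.** Suppose that the current projectors satisfy (B.6). By Lemma A.2, the residual norm at time $t_a$ is at most
$$\|\mathcal R_{t_a}\|_F+o_P(\sqrt p)\le(\sigma+o_P(1))\sqrt p.$$
Thus $w_{t_a}=1-o_P(1)$, and Lemma A.3 applies.

Write $Y=Y_S+Y_J+Y_R$ for the images of $\mathcal X=\mathcal S+\mathcal J+\mathcal R$. Put $\Pi=\Pi_{V_k}$, $Q=I-\Pi$ and $q=r_k+2$. We claim that
$$\|\Pi Y_R\|\lesssim n^{K/\alpha},\qquad\|Y_RY_J^\top\|\lesssim h\,n^{K/\alpha},\qquad\|Y_RY_S^\top\|\lesssim\sqrt N\,n^{K/\alpha}. \tag{B.7}$$
The first two bounds follow from (B.5), by contracting mode $k$ and the time mode respectively.

For the third, whatever the weights,
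$$\|Y_RY_S^\top\|\le C\sqrt p\,\sup_u\sum_t|\langle\mathcal R_t,u\rangle|,$$
where $u$ ranges over unit product vectors. Split the entries at $\theta_1=p^{1/\nu}$. By Cauchy–Schwarz and (A.2), the small entries contribute $O_P(\sqrt T(\sqrt n+\theta_1\log^2n))$ to the supremum. The large entries $\mathcal R''_t$ contribute at most $\|\sum_t|\mathcal R''_t|\|_F$, with absolute values taken entrywise. The expected square of this norm is at most
$$Cp\,(T\theta_1^{2-\nu}+T^2\theta_1^{2-2\nu})\le CT\theta_1^2.$$
The supremum is thus $O_P(\sqrt T\,n^{K/\alpha})$, which proves (B.7).

By Lemma A.3 and (B.7), $\sigma_q(Y)\ge\sigma_q(\Pi Y)\ge|\xi_2|-o_P(h)$. Let $\hat U$ and $\Sigma$ hold the $q$ leading left singular vectors and values of $Y$. Then
$$\|Y_S^\top\hat U\Sigma^{-1}\|\le1+\|Y_J+Y_R\|/\sigma_q(Y)\lesssim1,$$
so Lemma A.2 gives $\|\Pi_k\hat U\Sigma^{-1}\|\lesssim N^{-1/2}$. Since $QY=QY_R$,
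$$Q\hat U=QY_R\big(Y_S^\top\Pi_k+Y_J^\top+Y_R^\top\Pi+Y_R^\top Q\big)\hat U\Sigma^{-2}.$$

By (B.4) and (B.7), the first three terms are $O_P(\delta)$. The last has norm at most $(\xi_3^2/\xi_2^2+o_P(1))\|Q\hat U\|$. As $1-\xi_3^2/\xi_2^2\gtrsim1$ and both spaces have dimension $q$,
$$\|\hat U\hat U^\top-\Pi_{V_k}\|=\|Q\hat U\|\lesssim\delta. \tag{B.8}$$
The range of the new projector contains $\hat U$, because $\hat r_k\ge r_k$. So (B.6) persists, and (B.8) holds at every update.

**Step 4: proof of (b).** Suppose that a sweep returns $r_l$ for all $l<K$. Otherwise it overestimates a rank, by Lemma A.2. By (B.8), at the update of mode $K$ we have $P_l=\Pi_{V_l}+\Delta_l$ for $l<K$, where $\Delta_l$ has bounded rank and $\|\Delta_l\|\lesssim\delta$.

Expand $Y_R$ accordingly. By (A.1) and (B.5), a term with $j$ factors $\Delta_l$ has norm
$$\lesssim\delta^jn^{(j+2)/\alpha}\asymp n^{2/\alpha+j(K+1)(1/\alpha-1/\nu)}.$$
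Given $\epsilon>0$, we can therefore choose $\alpha$ so that $\|Y_R\|^2\lesssim n^{4/\nu+\epsilon}$.

With $q=r_K+2\le r_{\max}$, this gives $\lambda_{q+1}(M_K)\lesssim n^{4/\nu+\epsilon}/N$, whereas $\lambda_q(M_K)\gtrsim h^2/N$. The ratio at $r_K$ is $O_P(N/h^2)$. The ratio at $q$ is $\gtrsim h^2/(n^{4/\nu+\epsilon}+N\rho_K)$.

If $\nu<4K/(K+1)$ and $\epsilon$ is small, then $n^{4/\nu+\epsilon}=o(h^4/N)$. Also $N\rho_K=o(h^4/N)$ by hypothesis. So the ratio at $q$ is the larger, and $\hat r_K>r_K$.

**Step 5: proof of (a).** Consider an update of mode $k$ after all other modes have been updated. Let $Z$ be the $p_k\times T$ slice of $\mathcal R$ with index $i_{l1}$ in each mode $l\ne k$, and let $J=2r_{\max}+1$.

Given $\mathcal J$, all but one of the entries of $Z$ are i.i.d. Student variables conditioned to lie below a level of order $h\gg n^{2/\nu}$. So its $J$ largest absolute entries are $\asymp n^{2/\nu}$. W.h.p. they occupy distinct rows and distinct times, none equal to $t_1$ or $t_2$. Condition on these $J$ entries as well. The remaining entries are still independent and symmetric, with bounded $\alpha$-th moments.

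At the $J$ selected times $\|\mathcal X_t\|_F\lesssim\sqrt p$, so $w_t\gtrsim1$. The other entries of the selected $J\times J$ submatrix of $Z$ are $O_P(1)$.

Multiply each block of $Y_R$ by $\otimes_{l\ne k}\mathbf e_{l1}$, and write $P_l\mathbf e_{l1}=\mathbf e_{l1}+d_l$ with $\|d_l\|\lesssim\delta$. Before weighting, each selected entry equals the corresponding entry of $Z$ plus terms with $j\ge1$ factors $d_l$. By Lemma A.1, for $\alpha$ close to $\nu$, each such term is
$$\lesssim\delta^j(n^{2/\nu}+\sqrt n+n^{j/\alpha})=o(n^{2/\nu}).$$
Hence $\sigma_J(Y_R)\gtrsim n^{2/\nu}$. Since $Y_S+Y_J$ has rank at most $r_{\max}$, we get $\lambda_{r_{\max}+1}(M_k)\gtrsim n^{4/\nu}/N$.

By (B.4), $\lambda_{r_k+1}(M_k)\lesssim\omega:=h^2/N$. If $\nu>4K/(K+1)$, then $\omega^2=o(n^{4/\nu}/N)$. The last paragraph of the proof of Theorem 3.1 now applies, with $n^{4/\nu}/N$ in place of $b_k$. ∎

### Proof of Corollary 3.2

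The ridge (2.1) is of order $n^{-(K-1)/2}$. This is $o(N^{4/\nu-2})$ exactly when $\nu<8(K+1)/(3K+5)$. For $K\ge2$, this bound is below $4K/(K+1)$, so Theorem 3.3(b) applies. ∎

### Proof of Theorem 3.4

Rescale so that $\sigma=1$. By Lemma A.2 and Gaussian concentration, all residual norms are at most $(1+o_P(1))\sqrt p$. So w.h.p. all weights equal one.

Here $L=Tp_2$, $N=Lp_1$ and $TL=o(p_1)$. Write $X=S+E$ for the $p_1\times L$ unfolding along mode 1, and identify $\mathbb R^L$ with the $p_2\times T$ matrices. For a subspace $W\subset\mathbb R^{p_2}$, let $[W]$ be the space of matrices with columns in $W$. Let
$$\Psi=E^\top(I-\Pi_1)E-p_1I,$$
and let $\Psi_W$ be its compression to $[W]$.

**Step 1: a uniform edge estimate.** By (A.3), uniformly over unit vectors $x,y\in\mathbb R^L$ that have bounded rank as matrices,
$$|x^\top\Psi y|\lesssim\sqrt{p_1T},\qquad\|\Pi_1Ex\|\lesssim\sqrt T. \tag{B.9}$$
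We claim that, for fixed $m$ and $j$, uniformly over $W$ of dimension $m$,
$$\|\Psi_W\|\ \text{ and }\ \lambda_j(\Psi_W)\ \text{ both equal }\ (2+o_P(1))\sqrt{p_1Tm}. \tag{B.10}$$

For fixed $W$ we have $\Psi_W=G^\top G-p_1I$, where $G$ is a standard Gaussian $(p_1-r_1)\times Tm$ matrix. Its singular values lie within $\sqrt{Tm}+x$ of $\sqrt{p_1-r_1}$, except with probability $2\exp(-x^2/2)$ (Davidson and Szarek, 2001). Since $Tm/p_1\to0$, the empirical spectral distribution of $\Psi_W/(2\sqrt{p_1Tm})$ converges to the semicircle law on $[-1,1]$ (Bai and Yin, 1988).

Hence $\sigma_j(G)$ has median $\sqrt{p_1}+(1+o(1))\sqrt{Tm}$. It is a 1-Lipschitz function of $G$. So (B.10) holds for this $W$ with relative error $\epsilon$, except with probability $C\exp(-c\epsilon^2T)$.

The rank-$m$ projectors have an $\epsilon$-net of size $(C/\epsilon)^{Cp_2}$. As $p_2=o(T)$, a union bound covers the net. By (B.9), moving to the nearest net point changes the eigenvalues by $O_P(\epsilon\sqrt{p_1T})$. This proves (B.10).

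**Step 2: one sweep.** Suppose that a sweep starts with $P_2=\Pi_W$, where $m=\dim W\ge r_2+2$, and that
$$\delta:=\|(I-P_2)U_2\|\lesssim1/L+\sqrt{T/N}. \tag{B.11}$$
This holds initially, by (A.4). Indeed, by (A.3), the initial mode-2 Gram matrix equals its signal part plus a multiple of $I$, up to $O_P(\sqrt{Np_2})$.

The update of mode 1 uses the restriction of $X$ to $[W]$. Let $(s_j,u_j,v_j)$ be its singular triples, with $v_j\in[W]$. All singular values of $E$ are $(1+o_P(1))\sqrt{p_1}$. Hence $s_j\asymp\sqrt N$ for $j\le r_1$, and $s_j\asymp\sqrt{p_1}$ for $r_1<j\le r_{\max}+1$. So $\hat r_1=r_1$.

The update of mode 2 then uses the matrix $Y$ with blocks $X^\top u_j$, $j\le r_1+2$, each of size $p_2\times T$. Since $(I-\Pi_1)u_j=(I-\Pi_1)Ev_j/s_j$,
$$X^\top u_j=S^\top u_j+\frac{p_1}{s_j}v_j+\Big(E^\top\Pi_1u_j+\frac{\Psi v_j}{s_j}\Big).$$
Write $Y=Y_S+Y_O+Y_Z$ accordingly. The columns of $Y_S$ lie in the span of $U_2$, and those of $Y_O$ lie in $W$. Moreover $\|Y_O\|\lesssim\sqrt{p_1}$, and (B.9) gives $\|Y_Z\|\lesssim\sqrt T$.

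The matrix $(I-\Pi_2)P_2$ has at most $m-r_2$ singular values above $\delta$. Therefore
$$\sigma_{r_2+1}(Y)\lesssim\sqrt{p_1},\qquad\sigma_{m+1}(Y)\lesssim\delta\sqrt{p_1}+\sqrt T. \tag{B.12}$$

**Step 3: the fitted noise uses all of $W$.** Let $v=v_{r_1+1}$. On $[W]$, the Gram matrix of $X$ equals $H+p_1I+\Psi_W$. Here $H\succeq0$ has rank $r_1$, with nonzero eigenvalues of order $N$.

By Weyl's inequality, $\lambda=s_{r_1+1}^2-p_1$ lies between $\lambda_{r_1+1}(\Psi_W)$ and $\lambda_1(\Psi_W)$. Thus $\|Hv\|=\|\lambda v-\Psi_Wv\|\lesssim\sqrt{p_1T}$, which gives $v^\top Hv\lesssim p_1T/N=o(1)$. By (B.10),
$$v^\top\Psi v=(2+o_P(1))\sqrt{p_1Tm}.$$

Let $\sigma_m(v)$ be the $m$-th singular value of $v$ as a matrix. Deleting the corresponding term of its singular value decomposition leaves an element of $[W']$, for some $W'$ of dimension $m-1$. Hence
$$v^\top\Psi v\le\|\Psi_{W'}\|+3\sigma_m(v)\|\Psi_W\|.$$
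By (B.10), $\sqrt m\le\sqrt{m-1}+3\sqrt m\,\sigma_m(v)+o_P(1)$, so $\sigma_m(v)\ge c$ w.h.p. Since $s_{r_1+1}v$ is a block of $P_2Y$,
$$\sigma_m(Y)\gtrsim\sqrt{p_1}. \tag{B.13}$$

**Step 4: conclusion.** By (B.11)–(B.13), $\lambda_j(M_2)\asymp1/L$ for $r_2<j\le m$, while
$$\lambda_{m+1}(M_2)\lesssim L^{-3}+T/N=o(L^{-2}).$$
Since $\rho_2=o(L^{-2})$, the ratio at $r_2$ is of order $L$. The other ratios at $j<m$ are $O_P(1)$, and the ratio at $m$ is of larger order than $L$.

Thus $\hat r_2\ge m$ if $m\le r_{\max}$, and $\hat r_2=r_2$ otherwise. In the first sweep $m=r_{\max}$, and in sweep $s+1$ we have $m=\hat r_2^{(s)}+2$. This is the stated recursion.

It remains to check (B.11) for the new projector. By Lemma A.2, the restriction of $S$ to $[W]$ has $r_1$ singular values of order $\sqrt N$. So
$$\|S^\top u_j\|\lesssim\sqrt N\,\|\Pi_1u_j\|\lesssim s_j+\|E\|\lesssim s_j,$$
and therefore $\|Y_OY_S^\top\|\lesssim p_1$. The $r_2$ leading left singular vectors $\hat U$ of $Y$ then satisfy
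$$\|(I-\Pi_2)\hat U\|\lesssim N^{-1}\|(Y_O+Y_Z)Y^\top\|\lesssim\frac{p_1+\sqrt{TN}}{N}=\frac1L+\sqrt{\frac TN}.$$
They lie in the range of the new projector, so (B.11) holds again. ∎
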